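# Short Convergence Proofs for Subspace Correction in Elliptic Eigenvalue Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chan and Sharapov stated two convergence theorems for the multiplicative Schwarz minimization of the Rayleigh quotient. We give short proofs based on one identity for the decrease of the quotient. The first theorem, convergence from every positive initial vector, is false as printed. We give a finite element counterexample and prove the theorem when $A-\lambda_1M$ is irreducible with nonpositive off-diagonal entries. The second theorem, an asymptotic rate for the two-level method independent of the meshsize and the number of subdomains, needs no sign condition. Under the usual overlap and spectral gap conditions, we prove it for every run that gets below the second eigenvalue. The estimate holds in a norm uniformly equivalent to the energy norm, and in the energy norm itself if the coarse grid is fine enough.

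## 1.1 Introduction

The lowest eigenpair of an elliptic problem can be computed by minimizing the Rayleigh quotient over one subdomain at a time. Chan and Sharapov [CS96] added a coarse grid to this method and stated a global convergence theorem and a uniform rate theorem, deferring both proofs. The purpose of this paper is to prove them by elementary means.

The one-level method is due to Kaschiev [Kas88] and Malyasov [Mal92]. According to [CS96], Lui [Lui96] found a gap in their convergence proof and treated a modified method with two subdomains, started below the second eigenvalue. For the rate, [CS96] and its journal version [CS02] pass to a penalized functional from [MR94] and apply the nonlinear Schwarz theory of Tai and Espedal [TE98]. We have not had access to the text of [CS02], so our comparison is with the route described in [CS96].

Several of our ingredients are classical. Ruhe [Ruh74] related eigenvalue relaxation to linear relaxation for the singular matrix $A-\lambda_1M$. Cai, Mandel and McCormick [CMM97] analyzed Rayleigh quotient multigrid through nearly singular linear problems. Our Cauchy–Schwarz step comes from the linear theory [BPWX91], [Xu92]. Lemma 2 is a Perron–Frobenius argument, and the passage to the energy norm is Aubin–Nitsche duality.

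The simplification is that the identity (1.3) below does all the nonlinear work. It shows that the corrections tend to zero, which gives convergence. It also shows that the quotient decreases, up to cubic terms, by the sum of the shifted energies of the corrections, which gives the rate. We use no convexity, no derivative of the iteration map, and no convergence theorem for Schwarz methods, linear or nonlinear.

Our statements differ from the printed ones in two ways. Theorem 1 has a sign hypothesis, without which it is false (Example 1). Theorem 2 specifies the norm, the overlap and gap conditions, and the admissible runs, which [CS96] leaves open. Its condition on the run is necessary for convergence to the lowest eigenpair.

## 1.2 Subspace correction and global convergence

Consider the Dirichlet eigenvalue problem for $Lu=-\nabla\cdot(a\nabla u)+pu$ on a bounded connected polygon $\Omega$. The matrix $a(x)$ is symmetric, bounded and uniformly positive definite, and $p\ge0$ is bounded. Linear finite elements of size $h$ give

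$$Au=\lambda Mu,\qquad u\in V=\mathbb R^n, \tag{1.1}$$

where $A$ and $M$ are symmetric positive definite and $M$ has nonnegative entries. We identify functions with their nodal vectors. Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues and let $u_1$ be a lowest eigenvector with $\|u_1\|_M=1$. Put

$$(u,v)_M=u^TMv,\qquad F(u)=\frac{u^TAu}{u^TMu},\qquad b_t(u,v)=u^T(A-tM)v .$$

Let $\Omega=\bigcup_{i=1}^J\Omega_i$, where each $\Omega_i$ is the interior of a union of triangles. Let $V_i\neq\{0\}$ be spanned by the basis functions of the nodes in $\Omega_i$, so that $V=\sum V_i$. For now the number of subspaces is $N=J$.

**Algorithm 1 (Multiplicative Rayleigh quotient minimization)**

> Choose $u^0$ with $\|u^0\|_M=1$. For $k=0,1,\dots$
>
> 1. Set $w_0=u^k$.
> 2. For $i=1,\dots,N$, let $w_i$ minimize $F$ on $W_i=\operatorname{span}(w_{i-1})+V_i$.
> 3. Set $u^{k+1}=w_N/\|w_N\|_M$.

If $w_{i-1}$ is already a minimizer, we keep it. If $w_i\notin V_i$, we scale it so that $d_i:=w_i-w_{i-1}\in V_i$. Since $F$ has the same infimum on $W_i$ as on $w_{i-1}+V_i$, this is the step of [CS96]. In the situations of both theorems the minimizers are unique up to a factor, so these conventions only fix the scaling.

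Write $\rho_i=F(w_i)$. The form $b_{\rho_i}$ is nonnegative on $W_i$ and vanishes at $w_i$. Hence

$$b_{\rho_i}(w_i,v)=0\qquad\text{for all }v\in W_i. \tag{1.2}$$

Expanding $b_{\rho_i}(d_i,d_i)$ and using (1.2) leaves only $b_{\rho_i}(w_{i-1},w_{i-1})$, that is,

$$b_{\rho_i}(d_i,d_i)=(\rho_{i-1}-\rho_i)\,\|w_{i-1}\|_M^2 . \tag{1.3}$$

**Assumption 1** *The matrix $A-\lambda_1M$ is irreducible and its off-diagonal entries are nonpositive.*

This holds, for instance, if $A$ has nonpositive off-diagonal entries and the graph of interior nodes is connected.

**Theorem 1** *Suppose that Assumption 1 holds and that $V_i\ne V$ for all $i$. Then $\lambda_1$ is simple and $u_1$ can be taken positive. If all components of $u^0$ are positive, then Algorithm 1 with $N=J$ gives $u^k\to u_1$ and $F(u^k)\to\lambda_1$.*

The condition $V_i\neq V$ follows from the assumption $u_1\notin V_i$ made in [CS96].

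We need two lemmas. The first holds for any nonzero subspaces with sum $V$ and any $u^0$. Throughout, $O(\cdot)$ refers to $k\to\infty$, and its constants may depend on everything except $k$.

**Lemma 1** *Let $\lambda$ be the limit of the nonincreasing sequence $F(u^k)$. For large $k$ and all $i$,*

$$d_i\in V_i,\qquad d_i=O\big((F(u^k)-\lambda)^{1/2}\big).$$

*Every limit point of $(u^k)$ is an eigenvector with eigenvalue $\lambda$.*

*Proof.* If $F(u^k)=\lambda$ for some $k$, then all later corrections vanish. Otherwise $c=(F(u^1)-\lambda)/2$ is positive. The first sweep has searched every $V_i$, so $F\ge F(u^1)$ on each of them. For large $k$ we therefore have $F\ge\rho_i+c$ on $V_i$. Thus $w_i\notin V_i$, so $d_i\in V_i$, and (1.3) gives

$$c\,\|d_i\|_M^2\le (F(u^k)-\lambda)\,\|w_{i-1}\|_M^2 .$$

The bound on $d_i$ follows by induction on $i$, starting from $\|w_0\|_M=1$.

If $u^k\to u$ along a subsequence, then every $w_i\to u$ along it. By (1.2), $b_\lambda(u,\cdot)$ vanishes on every $V_i$, and hence on $V$. ∎

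**Lemma 2** *Suppose that Assumption 1 holds. Let $u$ be a positive vector and $I$ a set of indices. Let $W$ consist of the vectors that agree with a multiple of $u$ outside $I$. Then every minimizer of $F$ on $W$ is strictly positive or strictly negative. In particular it is unique up to a factor.*

*Proof.* Let $w$ be a minimizer, with its sign chosen so that $S=\{j:w_j>0\}$ is nonempty. Suppose that the complement $T$ of $S$ is also nonempty. The indices outside $I$ lie all in $S$ or all in $T$. Hence the componentwise products $w^+=w\mathbf 1_S$ and $u\mathbf 1_T$ belong to $W$.

Put $t=F(w)\ge\lambda_1$. Since $M\ge0$ entrywise, the entries of $A-tM$ joining $S$ to $T$ are nonpositive, and by irreducibility one of them is negative. Using (1.2) for $w$, we get

$$b_t(w^+,w^+)=b_t(w^+,w^+-w)\le0,\qquad b_t(w^+,u\mathbf 1_T)<0 .$$

The first relation makes $w^+$ a minimizer, and the second then contradicts (1.2) for $w^+$. So $w>0$. Finally, two independent minimizers would combine into a minimizer with a zero component. ∎

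*Proof of Theorem 1.* Lemma 2 with $W=V$ shows that $\lambda_1$ is simple and that we may take $u_1>0$.

If $w_{i-1}>0$, Lemma 2 with $W=W_i$ shows that $w_i$ has one strict sign. So $w_i\notin V_i$. It therefore agrees with $w_{i-1}$ at the nodes outside $\Omega_i$, and is positive.

By Lemma 1, every limit point $u$ of $(u^k)$ is now a nonnegative eigenvector with $\|u\|_M=1$. Since $(u,u_1)_M>0$, its eigenvalue is $\lambda_1$ and $u=u_1$. ∎

**Example 1 (Assumption 1 cannot be omitted).** Cut $\Omega=(0,5)\times(0,2)$ into unit squares, and cut each square along the diagonal parallel to $(1,1)$. The interior nodes are $(j,1)$ for $j=1,\dots,4$. Take $\Omega_j=(j-1,j+1)\times(0,2)$, so that $V_j$ is the $j$-th coordinate axis. Let $a_{11}=a_{22}=2$ and $a_{12}=1$, and let $p$ equal $120,0,108,0,120$ on the five vertical unit strips.

The second order term contributes $\operatorname{tridiag}(-1,6,-1)$ to $A$, and $M=\frac1{12}\operatorname{tridiag}(1,6,1)$. Each strip adds $\frac p{12}\begin{pmatrix}3&1\\1&3\end{pmatrix}$ to $A$ at its two nodes, with boundary nodes omitted. Therefore

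$$A-60M=\begin{pmatrix}6&-6&0&0\\-6&3&3&0\\0&3&3&-6\\0&0&-6&6\end{pmatrix}.$$

This matrix annihilates $u=(1,1,1,1)^T$ and has a positive diagonal. So the multiples of $u$ are the only minimizers of $F$ on each $\operatorname{span}(u)+V_j$. Started from this positive vector, the algorithm never moves and $F$ stays at $60$. But $b_{60}(v,v)=-12$ for $v=(1,1,-1,-1)^T$, so $\lambda_1<60$. The assumption made in [CS96] holds, because $F>60$ on every $V_j$.

## 1.3 Coarse grid correction

From now on $N=J+1$, and $V_N\subset V$ is the linear finite element space on a coarse grid of size $H$. We no longer use Assumption 1. The rate will be expressed through the following constants.

**Assumption 2** *There are constants $\nu\ge1$, $K\ge1$ and $\gamma>0$ such that:*

- *each $\Omega_i$ meets at most $\nu$ of the subdomains, itself included;*
- *each $v\in V$ can be written as $v=\sum_{i=1}^Nv_i$ with $v_i\in V_i$ and $\sum\|v_i\|_A^2\le K\|v\|_A^2$;*
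- *$1-\lambda_1/\lambda_2\ge\gamma$.*

We measure the accuracy of the coarse space by

$$\sigma=\max_{\|f\|_M=1}\ \min_{z\in V_N}\|A^{-1}Mf-z\|_A .$$

In the *standard setting*, the grids are nested, shape regular and quasi-uniform, $\nu$ is fixed, and the overlap is proportional to $H$. The last condition means that there is a partition of unity $\chi_1,\dots,\chi_J$ with $0\le\chi_i\le1$, $\chi_i=0$ on $\Omega\setminus\Omega_i$, and $|\nabla\chi_i|\le C/H$. The following facts are well known (see [Xu92] for the splitting). We include the argument for completeness.

**Lemma 3** *In the standard setting there is $h_0>0$ such that, for $h\le h_0$, Assumption 2 holds with constants independent of $h$, $H$ and $J$. Moreover, $\sigma\to0$ as $H\to0$, uniformly in $h$, and $\min_{V_N}F<\lambda_2$ for all small $H$.*

*Proof.* Given $v$, the interpolant of [SZ90] provides $v_N\in V_N$ such that $y=v-v_N$ satisfies

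$$\|\nabla y\|_{L^2}+H^{-1}\|y\|_{L^2}\le C\|\nabla v\|_{L^2}.$$

For $i\le J$, let $v_i$ be the nodal interpolant of $\chi_iy$. On a fine triangle $\tau$, the function $\chi_i$ differs from a constant in $[0,1]$ by at most $Ch/H$. The inverse inequality then gives

$$\|\nabla v_i\|_{L^2(\tau)}\le\|\nabla y\|_{L^2(\tau)}+CH^{-1}\|y\|_{L^2(\tau)}.$$

At most $\nu$ of these $v_i$ are nonzero on $\tau$. Squaring and summing gives $K$, since $\|v\|_A$ is equivalent to $\|\nabla v\|_{L^2}$.

The two lowest eigenvalues of $L$ satisfy $\Lambda_1<\Lambda_2$ [GT83, Theorem 8.38]. The min–max principle gives $\lambda_2\ge\Lambda_2$. By density, $\lambda_1\to\Lambda_1$ as $h\to0$ and $\min_{V_N}F\to\Lambda_1$ as $H\to0$. This gives $\gamma$ and the last claim.

Finally, $A^{-1}Mf$ is the energy projection of $L^{-1}f$ onto $V\supset V_N$, so it is no farther from $V_N$ than $L^{-1}f$ is. Since $L^{-1}:L^2\to H_0^1$ is compact, $\sigma\to0$. ∎

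## 1.4 Penalized formulation and convergence rate

The second formulation in [CS96] replaces $F$ by

$$E(v)=\|v\|_A^2+\mu(1-\|v\|_M^2)^2,\qquad \mu>\lambda_1/2,$$

and omits the normalization. For $\|w\|_M=1$ we have $E(tw)=t^2F(w)+\mu(1-t^2)^2$. If $F(w)\ge2\mu$, the minimum over $t$ is $\mu$, attained only at $t=0$. Otherwise it is attained at $t^2=1-F(w)/(2\mu)$ and equals $F(w)-F(w)^2/(4\mu)<\mu$, which increases with $F(w)$.

Thus a nonzero minimizer of $E$ on a subspace also minimizes $F$ there, as observed in [CS96]. We choose signs as in Algorithm 1. Once a sweep has produced a nonzero vector, the penalized iterates are

$$t_ku^k,\qquad t_k=\big(1-F(u^k)/(2\mu)\big)^{1/2}, \tag{1.4}$$

where $u^k$ is the run of Algorithm 1 from that vector, normalized.

Write $b=b_{\lambda_1}$ and $|v|_b=b(v,v)^{1/2}$. The form $b$ is positive semidefinite and $b(u_1,\cdot)=0$. Define

$$\|v\|^2=|v|_b^2+\lambda_1(v,u_1)_M^2 .$$

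Expansion in eigenvectors shows that $\gamma\|v\|_A^2\le\|v\|^2\le\|v\|_A^2$.

**Theorem 2** *Let Assumption 2 hold and put $\delta=\gamma/(36\nu^2K)$. Let $x^k$ be the iterates of the two-level method for either $F$ or $E$, and suppose that $F(x^k)<\lambda_2$ for some $k\ge1$. Then $x^k$ converges to a lowest eigenvector $x$, with $\|x\|_M^2=1$ for $F$ and $\|x\|_M^2=1-\lambda_1/(2\mu)$ for $E$. For all large $k$,*

$$\|x-x^{k+1}\|\le(1-\delta)\,\|x-x^k\| . \tag{1.5}$$

*If $\lambda_1\sigma^2\le2\delta\gamma^2$, then (1.5) also holds in the norm $\|\cdot\|_A$.*

By Lemma 3, in the standard setting $\delta$ is independent of $h\le h_0$, $H$ and $J$. For $H$ below a threshold independent of $h$ and $J$, the condition on $\sigma$ holds, and Algorithm 1 gives $F(u^1)<\lambda_2$ from every initial vector. The index from which (1.5) holds may depend on the discretization and on the run.

*Proof.* We work with the iterates $u^k$ of Algorithm 1. Below $\lambda_2$ the minimizers are unique up to a factor, since any two-dimensional space contains a vector with $F\ge\lambda_2$. By Lemma 1, $F(u^k)\to\lambda_1$, the only possible limit points are $\pm u_1$, and $u^{k+1}-u^k\to0$. So $u^k\to u_1$ for one choice of sign.

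Put

$$e^k=u^k-(u^k,u_1)_M\,u_1,\qquad \eta_k=|e^k|_b=(F(u^k)-\lambda_1)^{1/2},\qquad \eta=\eta_k .$$

We may assume $\eta>0$, since otherwise the iteration has stopped at the solution. We have $\gamma\|e^k\|_A^2\le\eta^2$ and $u^k-u_1=e^k+O(\eta^2)$.

In sweep $k$, Lemma 1 gives $d_i=O(\eta)$, and $0\le\rho_i-\lambda_1\le\eta^2$. Replacing $\rho_i$ by $\lambda_1$ in (1.2), and in the sum over $i$ of (1.3), gives

$$b(w_i,v)=O(\eta^2)\|v\|_A\quad(v\in V_i), \tag{1.6}$$

$$D^2:=\sum_{i=1}^N|d_i|_b^2=\eta^2-\eta_{k+1}^2+O(\eta^3). \tag{1.7}$$

*The corrections are not small.* Split $e^k=\sum v_i$ as in Assumption 2. Then $R^2:=\sum|v_i|_b^2\le\sum\|v_i\|_A^2\le K\eta^2/\gamma$. By (1.6),

$$\eta^2=\sum_i b(w_0,v_i)=-\sum_{j\le i}b(d_j,v_i)+O(\eta^3).$$

For $i,j\le J$, the term $b(d_j,v_i)$ vanishes unless $\Omega_i$ meets $\Omega_j$. By Cauchy–Schwarz these terms contribute at most $\nu DR$. In the same way $|\sum_{j\le J}d_j|_b^2\le\nu D^2$, so the terms with $i=N$ contribute at most $(\sqrt\nu+1)DR$. Hence

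$$\eta^2\le3\nu\,(K/\gamma)^{1/2}D\,\eta+O(\eta^3).$$

This gives $D^2\ge4\delta\eta^2-O(\eta^3)$, and (1.7) yields

$$\|e^{k+1}\|^2=\eta_{k+1}^2\le(1-4\delta)\eta^2+O(\eta^3). \tag{1.8}$$

*The energy norm.* Let $e=e^{k+1}$ and $z=A^{-1}Me$. Choose $z_H\in V_N$ with $\|z-z_H\|_A\le\sigma\|e\|_M$. Since $(e,u_1)_M=0$, we have $(e,z)_M\le\|e\|_M^2/\lambda_2$. Also $b(e,z_H)=b(u^{k+1},z_H)=O(\eta^3)$, by (1.6) with $i=N$. Therefore

$$\gamma\|e\|_M^2\le\|e\|_M^2-\lambda_1(e,z)_M=b(e,z)\le\sigma\eta\|e\|_M+O(\eta^3),$$

so $\|e\|_M^2\le(\sigma/\gamma)^2\eta^2+O(\eta^3)$. If $\lambda_1\sigma^2\le2\delta\gamma^2$, then (1.8) gives

$$\|e^{k+1}\|_A^2=\eta_{k+1}^2+\lambda_1\|e\|_M^2\le(1-2\delta)\eta^2+O(\eta^3). \tag{1.9}$$

*Conclusion.* We have $x^k=t_ku^k$, where $t_k=1$ for $F$ and $t_k$ is given by (1.4) for $E$. In both cases $t_k=t+O(\eta_k^2)$ for some $t>0$. With $x=tu_1$, it follows that $x^k-x=te^k+O(\eta_k^2)$.

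In either norm, the error at step $k$ is thus at least $t\eta-O(\eta^2)$. By (1.8) or (1.9), the error at step $k+1$ is at most $t(1-2\delta)^{1/2}\eta+O(\eta^2)$. Since $(1-2\delta)^{1/2}<1-\delta$ and $\eta\to0$, (1.5) follows. ∎
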